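# Sharp limits on the recovery of sequential noise-boosted M-estimation from outlier bursts

Claude

*Autonomous unpublished manuscript*

We study how many observations the sequential noise-boosted M-estimation algorithm of Zhang *et al.* needs to recover from $m$ adversarial outliers. Scores are assumed bounded, with continuous weights in $[0,1]$, and the background noise is symmetric. If the score and the injected noise are fixed, at least order $m^2$ observations are needed, both in the location model and in regression with standard Gaussian regressors. Hence no such design withstands more than $O(\sqrt n)$ outliers among $n$ observations. The remaining results concern the location model. For regular power-law backgrounds of tail index $\alpha$, the quadratic order is attained, and a noise-boosted bisquare score can attain it exactly when $\alpha>2$. For $\alpha\le2$, the best recovery time of the bisquare score is $\exp[\Theta(\log^2m)]$. Finally, let the score and the noise follow a schedule chosen in advance. For backgrounds of finite variance, an explicit schedule recovers in time $m\exp[(\sqrt2+o(1))\sqrt{\log m\log\log m}]$. No schedule that starts from an inaccurate initial value achieves a constant smaller than $\sqrt2$ for all large $m$.

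**Keywords:** sequential estimation, noise-boosted M-estimation, breakdown, recovery time, stochastic resonance

## 1. Introduction

M-estimators were introduced to limit the damage done by gross errors.$^{[1]}$ A standard measure of this protection is the breakdown point, the fraction of the data that must be corrupted to ruin the estimate.$^{[2]}$ For batch M-estimators of location, it equals $1/2$ if the score is bounded and monotone, and it is typically slightly smaller if the loss is bounded.$^{[3]}$ Ke and Avella Medina$^{[4]}$ recently refined this notion by counting the outliers needed to move a batch estimate by a prescribed distance.

For streaming data, the batch estimator is often replaced by recursive least squares with weights that depend on the prediction error.$^{[5,6]}$ Each weight is assigned once and never revised, so the batch theory does not apply. Duran-Martin *et al.*$^{[6]}$ bounded the influence of a single corrupted observation on filters of this type. The closest work that we know on many outliers concerns attacks on a running mean with a hard rejection radius, whose displacement grows logarithmically with the number of false points.$^{[7,8]}$ That work does not give the time needed to undo the displacement, or the best weight function. Constant fractions of outliers have been handled online by other algorithms in other models.$^{[9,10]}$

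Noise injection greatly enlarges the set of available weight functions. Following earlier work on stochastic resonance in robust estimation,$^{[11]}$ Zhang *et al.*$^{[12]}$ convolve the score of the recursion with the law of an injected noise. They report errors close to those of maximum likelihood under independent impulsive noise, and they suggest varying the injection over time. This raises the question of how much of the robustness of batch M-estimation any injected noise can restore.

In this paper, we answer this question in terms of the recovery time after $m$ outliers, for bounded scores with continuous weights in $[0,1]$. We first prove a quadratic lower bound for every fixed score and noise, in the location model and with standard Gaussian regressors. For the location model with a regular power-law background, we show that the bound is sharp, and we determine when a noise-boosted bisquare score can attain it. For the location model with finite variance, we then find the optimal growth of the recovery time over all schedules chosen in advance, including the constant in the exponent. The proofs use a sampling argument in the spirit of Maurey's empirical method,$^{[13]}$ and supermartingale estimates of the kind common in stochastic approximation.$^{[14]}$

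## 2. Model and algorithm

### 2.1. Sequential noise-boosted M-estimation algorithm

Consider the observations

$$x_k=\boldsymbol h_k^\top\boldsymbol\theta+\omega_k,\qquad k=1,2,\ldots, \tag{1}$$

where $\boldsymbol\theta\in\mathbb R^p$, and the $\omega_k$ are i.i.d., symmetric and independent of the regressors. The *location model* is the case $p=1$, $h_k=1$. A symmetric injected noise $\eta$ turns an odd score $\psi$ into

$$\tilde\psi(x)=E_\eta[\psi(x+\eta)]=x\,w(x). \tag{2}$$

Reference [12] uses the Huber score and the bisquare score $\psi(x)=x(1-x^2/\gamma^2)_+^2$.

We allow a different score $\tilde\psi_k(x)=xw_k(x)$ at each step. Write $e_k=x_k-\boldsymbol h_k^\top\hat{\boldsymbol\theta}[k-1]$ for the residual, $\lambda_k=w_k(e_k)$ for its weight, and $\boldsymbol u_k=\hat{\boldsymbol\theta}[k]-\boldsymbol\theta$ for the error. In terms of the inverse $\boldsymbol S_k$ of its covariance matrix, the algorithm of Ref. [12] is

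$$\boldsymbol S_k=\boldsymbol S_{k-1}+\lambda_k\boldsymbol h_k\boldsymbol h_k^\top,\qquad \boldsymbol u_k=\boldsymbol u_{k-1}+\boldsymbol S_k^{-1}\boldsymbol h_k\tilde\psi_k(e_k), \tag{3}$$

with a fixed $\boldsymbol u_0$ and $\boldsymbol S_0=s\boldsymbol I$, $s>0$. We define the weight of a zero residual by continuity, whereas Ref. [12] sets it to one.

Call a score *admissible* if it is bounded and its weight $w$ is even, continuous and not identically zero, with $0\le w\le1$. The noise-boosted Huber score is always admissible. The noise-boosted bisquare score is admissible whenever $w\ge0$, and in particular for unimodal noise. The sign condition is needed: if $w$ is negative somewhere, it takes the value $-s/j$ for some integer $j$, and $j$ outliers then make $S_j=0$ in the location model.

### 2.2. Recovery time

An *$m$-attack* replaces at most $m$ of the responses $x_k$. Whether step $k$ is attacked is decided from the past. The false value may depend on $\boldsymbol\theta$, on the past and on $\boldsymbol h_k$, so the attacker can choose $e_k$ freely. The other steps are called *clean*.

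For a fixed tolerance $\delta>0$, define the *recovery time*

$$T(m)=\min\Big\{N\ge m:\ P(|\boldsymbol u_n|>\delta)\le\tfrac14\ \text{ for all }n\ge N\text{ and all }m\text{-attacks}\Big\}, \tag{4}$$

with $T(m)=\infty$ if there is no such $N$. This is a sequential counterpart of the threshold breakdown point.$^{[4]}$ For comparison, the sample median has $T(m)=O(m)$ whenever the background density is continuous and positive at zero.

All our lower bounds use only an initial burst of outliers. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the background law, the fixed score, $p$, $s$, $\boldsymbol u_0$ and $\delta$, but not on $m$ or $n$. The notation $\asymp$ means equality up to such constants.

### 2.3. Recovery analysis for a fixed injected noise

An attacker can first move the estimate and then confirm the false value with observations of large weight. A score that lets clean data undo this quickly also lets the attacker move the estimate far. The first theorem shows that no score avoids this conflict.

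**Theorem 1** Let one admissible score be used at every step.

(a) In the location model, for all large $m$, the first $m$ responses can be chosen so that $|u_n|>\delta$ for all $m\le n\le cm^2$, whatever the later responses are.

(b) Let the $\boldsymbol h_k$ be i.i.d. standard Gaussian vectors in $\mathbb R^p$. There is an attack on the first $m$ responses such that, with probability tending to one, $|\boldsymbol u_n|\ge cm^{1/3}$ for all $m\le n\le cm^2$.

In both cases, $T(m)\ge cm^2$ for large $m$.

**Proof** See Appendix A.

To decide whether this order can be attained, suppose that the background has an even $C^1$ density $f$ with

$$-f'(x)\asymp x(1+x)^{-3-\alpha},\qquad x\ge0, \tag{5}$$

for some $\alpha>0$. Then $f(x)\asymp(1+|x|)^{-1-\alpha}$. Condition (5) covers the Student laws with $\alpha$ degrees of freedom, including the Cauchy law. It also covers the symmetric $\alpha$-stable laws with $\alpha<2$. For these, $-f'(x)/(2\pi x)$ is the isotropic three-dimensional stable density, which is of order $(1+|x|)^{-3-\alpha}$.$^{[15]}$

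**Theorem 2** Consider the location model under condition (5), with a fixed admissible score and large $m$.

(a) If $w(x)\sim a|x|^{-1-\beta}$ as $|x|\to\infty$, where $a>0$ and $0<\beta<\alpha$, then $T(m)\asymp m^2$. For $\alpha>2$, this applies to the bisquare score boosted by Student noise with $\nu$ degrees of freedom, $0<\nu<\alpha-2$.

(b) Let the score be a noise-boosted bisquare. If $\alpha\le2$, then $T(m)\ge\exp(c\log^2m)$, whatever the injected noise. The same bound holds for every $\alpha$ if the injected noise is Gaussian, bounded or absent.

(c) The bisquare score without injected noise has $T(m)\le\exp(C\log^2m)$.

**Proof** See Appendix B.

### 2.4. Recovery analysis for a time-varying injected noise

A *schedule* is a deterministic sequence $\tilde\psi_1,\tilde\psi_2,\ldots$ of admissible scores, used for all $m$ and $n$. The threshold and the noise law may thus change arbitrarily from step to step.

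The following schedule overcomes the quadratic bound. Put $n_1=\gamma_1=16$ and

$$n_{j+1}=n_j\gamma_j,\qquad \gamma_{j+1}=\gamma_j\lceil\log n_{j+1}\,\log\log n_{j+1}\rceil. \tag{6}$$

Epoch $j$ consists of the steps $n_j<k\le n_{j+1}$. In this epoch, use the bisquare score with threshold $\gamma_j$, and inject the noise

$$\eta_k\sim\kappa_k\,\delta_0+(1-\kappa_k)\,\mathcal N(0,k^2\gamma_j^4),\qquad \kappa_k=\min\big\{1,\ n_j^{(k-2n_j)/n_j}\big\}, \tag{7}$$

where $\delta_0$ is the point mass at zero. For $k\le16$, use the threshold $16$ and $\kappa_k=1$.

Each new threshold exceeds any error that could have been produced earlier. The injected noise almost suppresses the weights at the start of an epoch and is then withdrawn gradually. This prevents a short burst from carrying the estimate beyond the new threshold.

**Theorem 3** Consider the location model with $E|\omega|^q<\infty$ for some $q\in[1,2]$. For a schedule, let

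$$\Gamma=\limsup_{m\to\infty}\frac{\log[T(m)/m]}{\sqrt{\log m\,\log\log m}}. \tag{8}$$

(a) If $|u_0|>\delta$, every schedule has $\Gamma\ge\sqrt q$.

(b) The schedule of Eqs. (6) and (7) has $\Gamma\le\sqrt2$.

In particular, if the variance is finite and $|u_0|>\delta$, the minimum of $\Gamma$ over all schedules is exactly $\sqrt2$.

**Proof** See Appendix C.

The condition $|u_0|>\delta$ excludes an algorithm that starts at the answer and almost ignores the data.

## 3. Comparison of noise designs

### 3.1. Comparison with batch M-estimation

Table 1 restates the results as the number of outliers that can be withstood among $n$ observations.

**Table 1.** Outliers withstood in the location model. The first three rows assume condition (5). The last row assumes finite variance and $|u_0|>\delta$, and is optimal in the sense of Eq. (8).

| Design | Number of outliers |
|---|---|
| Bisquare, best fixed noise, $\alpha\le2$ | $\exp[\Theta(\sqrt{\log n})]$ |
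| Bisquare, best fixed noise, $\alpha>2$ | $\Theta(\sqrt n)$ |
| Best fixed admissible score | $\Theta(\sqrt n)$ |
| Best schedule | $n\exp[-(\sqrt2+o(1))\sqrt{\log n\log\log n}]$ |

None of these designs withstands a fixed positive fraction of outliers, as batch M-estimators do. With standard Gaussian regressors, Theorem 1(b) shows more: for every fixed admissible score, $O(\sqrt n)$ outliers force a mean square error of at least $cn^{1/3}$ at time $n$.

### 3.2. Recovery time and stochastic resonance

For $\alpha>2$, injected noise reduces the recovery time of the bisquare score from superpolynomial to the optimal order $m^2$. This benefit comes from the tail of the injected noise. By Theorem 2(b), no admissible choice from the two families optimized in Ref. [12], Gaussian noise and finite sums of point masses, can provide it.

The backgrounds studied in Ref. [12] have $\alpha=1$ and $\alpha=1.2$. For these, in the location model, no fixed admissible injection improves the order of $\log T(m)$ for the bisquare score. A slowly redescending score as in Theorem 2(a) does attain the optimal order.

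## 4. Conclusion

For admissible scores, we showed that a fixed injected noise cannot give sequential M-estimation a subquadratic recovery time, either in the location model or with standard Gaussian regressors. In the location model, this order is sharp under condition (5). For finite variance, scheduled injection gives an almost linear recovery time, with the optimal constant $\sqrt2$ in Eq. (8).

Three questions remain open. We have not proved a matching upper bound for Gaussian regressors. For $1\le q<2$, the optimal constant is located only between $\sqrt q$ and $\sqrt2$. Finally, Theorem 3 does not cover rules that choose the noise from the observed data.

## Appendix A: Quadratic lower bound for a fixed injected noise

We first record some facts about the location model, valid for any schedule. Equation (3) gives

$$u_k-u_{k-1}=\frac{\tilde\psi_k(e_k)}{S_k}=\frac{\lambda_ke_k}{S_k},\qquad S_ku_k=S_{k-1}u_{k-1}+\lambda_k(x_k-\theta). \tag{A1}$$

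Since $S_k\le S_{k-1}+1\le(1+1/s)S_{k-1}$, telescoping yields

$$\sum_{j<k\le n}\frac{\lambda_k}{S_k}\le\log\frac{S_n}{S_j},\qquad \sum_{k>j}\frac{\lambda_k}{S_{k-1}^2}\le\frac{1+1/s}{S_j}. \tag{A2}$$

Suppose that $e_k\ge y>0$ for $j<k\le n$, and put $Q_k=\sum_{j<i\le k}\tilde\psi_i(e_i)$. Then $S_k\le S_j+1+Q_{k-1}/y$. Comparison with an integral gives

$$u_n-u_j\ge y\log\Big(1+\frac{Q_n}{y(S_j+1)}\Big). \tag{A3}$$

For a fixed score, write $B=\sup|\tilde\psi|$ and $\psi^*(y)=\sup_{x\ge y}\tilde\psi(x)$. Fix $y_*>0$ with $w_*=w(y_*)>0$. Note that $w(x)\to0$ as $|x|\to\infty$.

**Proof of Theorem 1(a).** Define

$$\rho(a,n)=\sup_{e_1,\ldots,e_n\ge0}\ \sum_{k=1}^n\frac{\tilde\psi(e_k)}{a+\sum_{i\le k}w(e_i)}. \tag{A4}$$

From a state with $S\ge a$, no $n$ or fewer observations can move the estimate farther than $\rho(a,n)$. We claim that, for positive integers $b$ and $l$,

$$\rho(bs,bl)\le\rho(s,l)+B/s. \tag{A5}$$

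Take $e_1,\ldots,e_{bl}\ge0$ and put $S_k=bs+\sum_{i\le k}w(e_i)$. Divide the indices into $l$ consecutive blocks of length $b$. Independently for each $j$, draw $e_j'$ uniformly from the residuals in block $j$, and put $S_j'=s+\sum_{i\le j}w(e_i')$.

Then $ES'_{j-1}=S_{(j-1)b}/b$. Independence and Jensen's inequality give

$$E\frac{\tilde\psi(e_j')}{S'_{j-1}}\ge\frac{E\tilde\psi(e_j')}{ES'_{j-1}}\ge\sum_{k\in\text{block }j}\frac{\tilde\psi(e_k)}{S_k}.$$

For every outcome of the draw,

$$\sum_{j=1}^l\frac{\tilde\psi(e_j')}{S'_{j-1}}\le\rho(s,l)+B\sum_{j=1}^l\Big(\frac1{S'_{j-1}}-\frac1{S'_j}\Big)\le\rho(s,l)+\frac Bs.$$

Together these inequalities prove Eq. (A5).

Now let $l=\lfloor\varepsilon m\rfloor$ with $0<\varepsilon<1/2$. Use the first $l$ outliers to increase $u$ by at least $\rho(s,l)-1$, and give the remaining $m-l$ outliers the residual $y_*$. Then $S_m\ge bs$ for $b=\lfloor w_*m/(2s)\rfloor$.

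By Eqs. (A3) and (A5), every continuation satisfies

$$u_n\ge u_0-1-\frac Bs+y_*\log\Big(1+\frac{(m-l)w_*}{s+l+1}\Big),\qquad m\le n\le m+bl.$$

For a small fixed $\varepsilon$ and all large $m$, the right-hand side exceeds $\delta$. Since $bl\ge cm^2$, part (a) follows.

**Proof of Theorem 1(b).** Put

$$\chi(r)=\int_0^1t\,\psi^*(rt)\,dt=r^{-2}\int_0^ry\,\psi^*(y)\,dy.$$

This function is positive, continuous and nonincreasing, and $r^2\chi(r)$ is nondecreasing. Define $D$ by $D=m\chi(D)$. For large $m$ we have $D\ge1$, and hence $D^3\ge m\chi(1)$.

*The attack.* At every attacked step, choose the sign of the residual so that the first coordinate of $\boldsymbol u$ does not decrease. Write $\boldsymbol h_k=(z_k,\boldsymbol h_k')$, where $z_k$ is the first coordinate.

Call a step $k\le m/2$ *useful* if $|z_k|\le1$ and $|\boldsymbol h_k'|\le1$. At a useful step, let $|e_k|$ be the least $x\ge D|z_k|$ with $\tilde\psi(x)\ge\psi^*(D|z_k|)/2$, and put $Y_k=|z_k\tilde\psi(e_k)|$. At any other step $k\le m/2$, put $Y_k=0$ and take $|e_k|$ so large that $\lambda_kz_k^2\le1/m$.

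The $Y_k$ are i.i.d. in $[0,B]$, with mean of order $\chi(D)$. A useful step has $\lambda_kz_k^2\le Y_k/D$, so

$$(\boldsymbol S_k)_{11}\le s+1+D^{-1}\sum_{i\le k}Y_i,\qquad k\le m/2. \tag{A6}$$

The first coordinate of $\boldsymbol S_{k-1}^{-1}\boldsymbol h_k$ is the sum of $(\boldsymbol S_{k-1}^{-1})_{11}z_k$ and a linear form in $\boldsymbol h_k'$. Let $\xi_k$ be the indicator that these two terms do not have opposite signs. By the symmetry of $\boldsymbol h_k'$, the mean of $\xi_kY_k$ given the past is at least $EY_k/2$.

We have $(\boldsymbol S^{-1})_{11}\ge1/\boldsymbol S_{11}$ and

$$\boldsymbol S_k^{-1}\boldsymbol h_k=\frac{\boldsymbol S_{k-1}^{-1}\boldsymbol h_k}{1+\lambda_k\boldsymbol h_k^\top\boldsymbol S_{k-1}^{-1}\boldsymbol h_k},$$

where the denominator is at most $1+2/s$ at a useful step. Thus step $k$ increases the first coordinate of $\boldsymbol u$ by at least $c\,\xi_kY_k/(\boldsymbol S_{k-1})_{11}$.

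After their conditional means are subtracted, $\sum Y_k$ and $\sum\xi_kY_k$ have variance $O(D)$. Hence $\sum Y_k\le CD$ and $\sum\xi_kY_k\ge cD$ with probability tending to one. By Eq. (A6), the first coordinate then grows by at least $cD$.

Give the remaining outliers $|e_k|=y_*$. By the law of large numbers, there is $c_1\in(0,1]$ such that, with probability tending to one,

$$|\boldsymbol u_m|\ge c_1D,\qquad \boldsymbol S_m\succeq cm\boldsymbol I. \tag{A7}$$

*The clean steps.* Let $r=|\boldsymbol u|>0$, let $\varphi$ be the standard normal density, and put $\zeta(t)=t\varphi(t)$. Rotation invariance gives

$$\big|E[\boldsymbol h\,\tilde\psi(\omega-\boldsymbol h^\top\boldsymbol u)]\big|=\Big|\int\tilde\psi(y)g(y)\,dy\Big|,\qquad g(y)=\frac1r\,E\,\zeta\Big(\frac{\omega-y}r\Big).$$

The function $g$ is odd, with $|g'|\le r^{-2}$ and $\int|g|\le1$. Splitting the integral at $|y|=r$ bounds it by $2\chi(r)+\psi^*(r)\le4\chi(r)$. For $r\ge c_1D/2$, this is at most $C\chi(D)=CD/m$.

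Work on the event (A7), over the next $\varepsilon m^2$ steps. Replacing $\boldsymbol S_k^{-1}$ by $\boldsymbol S_{k-1}^{-1}$ in Eq. (3) changes an increment by at most $C|\boldsymbol h_k|^3/m^2$, so these changes have a bounded expected sum. The martingale part of the modified increments has bounded variance. By Markov's and Doob's inequalities, both contributions are $o(D)$ in probability, uniformly over these steps.

As long as $|\boldsymbol u|\ge c_1D/2$, the accumulated conditional means have norm at most $C\varepsilon D$. Choose $\varepsilon$ so that this is at most $c_1D/4$. With probability tending to one, $|\boldsymbol u|$ then stays above $c_1D/2\ge cm^{1/3}$. ∎

## Appendix B: Recovery time under power-law background noise

Write $\langle u\rangle=\sqrt{1+u^2}$, and define

$$W(u)=Ew(\omega-u),\qquad \Psi(u)=-E\tilde\psi(\omega-u)=\int_0^\infty\tilde\psi(y)[f(u-y)-f(u+y)]\,dy. \tag{B1}$$

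Both functions are continuous, $W$ is even and $\Psi$ is odd. By Eq. (5), $\Psi>0$ on $(0,\infty)$ and $W(u)\ge c\langle u\rangle^{-1-\alpha}$. Consequently,

$$E\tilde\psi^2(\omega-u)\le2B\langle u\rangle W(u)+B^2P(|\omega|>\langle u\rangle)\le C\langle u\rangle W(u). \tag{B2}$$

Every step has length at most $B/s$. Put $\rho_m=\rho(s,m)$.

**Lemma B1** Let $V\ge0$ be even, $C^2$ and nondecreasing on $[0,\infty)$, with $V(\delta)>0$. Suppose that $V'\Psi-VW$ is nonnegative everywhere and is at least $c$ for $|u|\ge r_0$. Then, for suitable constants $C_1$ and $C$,

$$T(m)\le CM(m+\log M),\qquad M=1+\max_{|u|\le C_1\rho_m+B/s}\big(V+|V'|+\langle u\rangle|V''|\big).$$

**Proof** At a clean step, Taylor's formula and Eq. (B2) show that the conditional mean of $\langle u_k\rangle-\langle u_{k-1}\rangle$ is at most $CW(u_{k-1})/S_{k-1}^2$. Here the first-order term is nonpositive, because $u\Psi(u)\ge0$. The attacked steps have total length at most $\rho_m$.

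Therefore

$$\langle u_n\rangle-\sum_{k\le n,\ \text{attacked}}|u_k-u_{k-1}|-C\sum_{k\le n}\frac{\lambda_k}{S_{k-1}^2}$$

is a supermartingale. By Eq. (A2), the two subtracted terms total at most $\rho_m+C$. Let $\tau$ be the first time that $|u_k|>C_1\rho_m$. The maximal inequality gives $P(\tau<\infty)\le1/20$ for large $C_1$.

For $k\le\tau$, with $u=u_{k-1}$ and some $\bar u$ between $u$ and $u_k$,

$$S_kV(u_k)-S_{k-1}V(u)=\lambda_kV(u)+V'(u)\tilde\psi(e_k)+\frac{V''(\bar u)\tilde\psi^2(e_k)}{2S_k}.$$

At an attacked step, this is at most $CM$. At a clean step, its conditional mean is at most $-(V'\Psi-VW)(u)+CMW(u)/S_{k-1}$, by Eq. (B2).

Let $Z_n$ count the clean steps $k\le n\wedge\tau$ with $|u_{k-1}|\ge r_0$. Summing and using Eq. (A2), we obtain

$$E[S_{n\wedge\tau}V(u_{n\wedge\tau})]+c\,EZ_n\le CM(m+\log n). \tag{B3}$$

Let $c_0=\min_{|u|\le r_0}W(u)$, and take $n\ge C'M(m+\log M)$ with $C'$ large. By Markov's inequality, each of the events

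$$Z_n\le n/4,\qquad S_{n\wedge\tau}V(u_{n\wedge\tau})<c_0nV(\delta)/4$$

fails with probability at most $1/20$. By Chebyshev's inequality, so does the event $\sum_{k\le n,\ \text{clean}}[\lambda_k-W(u_{k-1})]\ge-c_0n/4$.

Suppose that all three events hold and that $\tau=\infty$. At least $n/2$ clean steps then have $|u_{k-1}|<r_0$, so $S_n\ge c_0n/4$. It follows that $V(u_n)<V(\delta)$. Thus $P(|u_n|>\delta)\le1/5$. ∎

To apply the lemma, it suffices to give a smooth positive $V$ on some interval $[r_0,\infty)$, $r_0>\delta$, with $V'\Psi-VW\ge c$ there. Indeed, $W/\Psi$ is continuous on $[\delta/2,r_0]$, so $V$ extends smoothly to this interval with $(\log V)'\ge W/\Psi$. Multiply the extension by a smooth nondecreasing function that vanishes up to $\delta/2$ and equals one from $\delta$ on. Then extend the product evenly.

**Proof of Theorem 2(a).** As $u\to\infty$, the event $|\omega-u|<u/2$ contributes $O(u^{-1-\alpha})$ to $W(u)$ and $O(u^{-\alpha})$ to $\Psi(u)$. Dominated convergence on its complement gives $W(u)\sim au^{-1-\beta}$ and $\Psi(u)\sim au^{-\beta}$. We may therefore take $V(u)=u^{1+\beta}$ for large $u$, since then $V'\Psi-VW\to a\beta$.

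For any $m$ nonnegative residuals,

$$\sum_k\frac{\lambda_ke_k}{S_k}=\int_0^\infty\sum_{k:\,e_k>y}\frac{\lambda_k}{S_k}\,dy\le\int_0^\infty\log\big(1+Cmy^{-1-\beta}\big)\,dy\le Cm^{1/(1+\beta)}.$$

Thus $\rho_m\le Cm^{1/(1+\beta)}$, so $M\le Cm$ and $T(m)\le Cm^2$. Theorem 1(a) gives the reverse inequality.

The bisquare score equals $-H'$, where

$$H(x)=\frac{\gamma^2}6\Big(1-\frac{x^2}{\gamma^2}\Big)_+^3. \tag{B4}$$

For a Student density $f_\eta$, the score $\tilde\psi=-H*f_\eta'$ is asymptotic to a positive multiple of $x^{-2-\nu}$. Hence $\beta=2+\nu<\alpha$. ∎

**Proof of Theorem 2(b).** Let $y_0$ be the largest $y$ with $\tilde\psi(y)=m^{-1/2}$. For large $m$ it exists and is at least $y_*$, since $\tilde\psi$ is continuous and vanishes at infinity. Put

$$y_1=\min(y_0,m^{1/20}),\qquad D=\tfrac13y_1\log m.$$

If the injected noise is Gaussian or bounded, then $y_0\le C\sqrt{\log m}$. Under either hypothesis of part (b), therefore,

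$$D^{3+\alpha}\le m^{1/3}\quad\text{for large }m. \tag{B5}$$

Use residuals of size $y_0$ in the first $\lfloor m/2\rfloor$ steps, and of size $y_*$ in the rest of the burst. Always choose the sign that moves $u$ toward $D$. By Eq. (A3), the first half can cover a distance of $\frac25y_1\log m$, so $u$ reaches $D$. Hence $|u_m-D|\le B/s$ and $S_m\ge cm$.

Let $d$ be either $D/2$ or $\sqrt D$, and let $\tau$ be the first time after $m$ at which $u$ leaves $(d,2D)$. On this interval $W\ge cD^{-1-\alpha}$, so Eq. (A2) gives

$$E\sum_{m<k\le\tau}S_{k-1}^{-2}\le CD^{1+\alpha}/m. \tag{B6}$$

Suppose that a $C^2$ function $G$ satisfies $G'\Psi\le W$ on $(d,2D)$. Suppose also that $1+|G'|+|G''|\le L:=CD\log^2m$ within distance $B/s$ of this interval. Up to time $\tau$, the increments of $G(u_k)+\log S_k$ are

$$\frac{G'(u_{k-1})\tilde\psi(e_k)+\lambda_k}{S_{k-1}}+O\big(L/S_{k-1}^2\big).$$

The first term has a nonnegative conditional mean. By Eqs. (B5) and (B6), the total variance of its martingale part and the expected sum of the absolute remainders are $O(L^2D^{1+\alpha}/m)=o(1)$.

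With probability tending to one, $G(u_k)+\log S_k$ therefore never falls more than $1$ below its value at time $m$, up to time $\tau$. The same argument, with $\Psi\ge0$, gives $u_k\le u_m+1$ up to time $\tau$. On these events, either $\tau=\infty$, or

$$u_\tau=d+O(1)\quad\text{and}\quad\log(s+\tau)\ge\log S_\tau\ge G(u_m)-G(u_\tau). \tag{B7}$$

Since $d>\delta$ for large $m$, it remains to choose $d$ and $G$ so that the last difference is at least $c\log^2m$.

*Case 1: $y_0\le m^{1/20}$.* Take $d=D/2$. For $u\in(d,2D)$ and $0\le y\le y_0$, Eq. (5) gives $f(u-y)-f(u+y)\le C(y/D)f(u-y)$. Splitting the integral in Eq. (B1) at $y_0$, we find

$$\Psi(u)\le C\frac{y_0^2}DW(u)+m^{-1/2}\le C'\frac{y_0^2}DW(u),$$

where the last step uses Eq. (B5). Take $G(u)=Du/(C'y_0^2)$. The difference in Eq. (B7) is then at least $cD^2/y_0^2\ge c\log^2m$.

*Case 2: $y_0>m^{1/20}$.* This case arises only under the hypothesis $\alpha\le2$. Hence $W(u)\ge c_2u^{-3}$ for $u\ge1$.

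By Eq. (B4), $\Psi=-\bar H'$, where $\bar H(u)=EH(u-\omega+\eta)\ge0$. Integration by parts gives $0\le\int_0^uv\Psi(v)\,dv\le\int H$ for all $u>0$. Take $d=\sqrt D$ and

$$G(u)=2t\log u-\frac{t^2}{c_2}\int_0^uv\Psi(v)\,dv,\qquad t=\varepsilon\log D.$$

Completing the square shows that $G'\Psi\le c_2u^{-3}\le W$. The required bounds on $G'$ and $G''$ hold because $\Psi$ and $\Psi'$ are bounded. The difference in Eq. (B7) is at least $t(\log D-1)-Ct^2$. For a small fixed $\varepsilon$, this is at least $c\log^2m$. ∎

**Proof of Theorem 2(c).** For large $u$, Eqs. (5) and (B1) give $W(u)\le Cu^{-1-\alpha}$ and $\Psi(u)\ge cu^{-2-\alpha}$. We may thus take $V(u)=\exp(Cu^2)$ with $C$ large. By Eq. (A2), $\rho_m\le\gamma\log(1+m/s)$. Hence $M\le\exp(C\log^2m)$, and Lemma B1 applies. ∎

## Appendix C: Optimal recovery time for a time-varying injected noise

**Proof of Theorem 3(a).** By symmetry, take $u_0>\delta$. Suppose that, for some $a>0$,

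$$T(m)\le m\exp\big(a\sqrt{\log m\log\log m}\big)\quad\text{for all large }m. \tag{C1}$$

We show that $a\ge\sqrt q$. The idea is to convert each successful recovery into a stronger attack.

Put

$$\bar w_k=\max w_k,\qquad \Lambda(t,N)=\sum_{t<k\le N}\bar w_k,\qquad \psi_k^*(y)=\sup_{x\ge y}\tilde\psi_k(x).$$

Call $(n,A,R)$ *attainable* if some choice of the first $n$ responses gives $S_n\ge A$ and $u_n\ge R$. The attacker can *idle* at step $k$, using a large positive residual of weight at most $2^{-k}$. It can also *anchor*, using a nonnegative residual of weight $\bar w_k$. Neither move decreases $u$.

*Step 1: recovery needs weight.* Suppose that only the first $n$ steps are attacked, that $N\ge T(n)$, and that $n\le t\le N$. We claim that, for $Y>0$,

$$P\big(S_t(u_t-\delta)\ge Y\big)\ge\tfrac9{10}\quad\Longrightarrow\quad\Lambda(t,N)\ge cY. \tag{C2}$$

By Eq. (A1), a clean step changes $S_k(u_k-\delta)$ by $\lambda_k(\omega_k-\delta)$. Since $P(u_N\le\delta)\ge3/4$, the sum $\sum_{t<k\le N}\bar w_k(|\omega_k|+\delta)$ is at least $Y$ with probability at least $1/2$. Taking expectations proves the claim.

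*Step 2: attainable triples can be arbitrarily large.* After any attack on the first $n$ steps with $u_n>\delta$, some clean continuation returns to $u\le\delta$. Replace the residuals of that continuation by their absolute values. The weights do not change, and the resulting longer attack at least doubles $u-\delta$. Hence $R$ can be made arbitrarily large.

Applying Eq. (C2) after $n$ idle steps gives $\Lambda(n,T(n))\ge cs(u_0-\delta)$ for all large $n$. Thus $\sum\bar w_k=\infty$, and further anchoring makes $A$ and $n$ arbitrarily large as well.

*Step 3: one round.* Let $(n,A,R)$ be attainable with $A$ and $R$ large, let $N\ge T(n)$, and let $K\ge8$. We claim that one of the following triples is attainable:

$$\text{(i) }\big(N,\,Ae^{K/8},\,R\big),\qquad\text{(ii) }\Big(N,\,cAR^q,\,\frac{cR\log A}K\Big),\qquad\text{(iii) }\big(N,\,cAR,\,cR\log A\big). \tag{C3}$$

Here $c\in(0,1]$ does not depend on $n$, $N$, $A$, $R$ or $K$.

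For $y>0$, let $t(y)$ be the largest $t\in[n,N]$ with $\sum_{n<k\le t}\psi_k^*(y)\le y\sqrt A$. If $t(y)<N$, consider a new attack. It idles through step $n$. It then uses residuals $e_k\ge y$ with $\tilde\psi_k(e_k)\ge\psi_k^*(y)/2$ through step $t(y)+1$, and anchors from there to step $N$. By Eq. (A3),

$$\big(N,\ \Lambda(t(y),N)-1,\ cy\log A\big)\ \text{ is attainable.} \tag{C4}$$

Put $t_1=t(R/K)$ and $t_2=t(R/8)$, so that $t_1\le t_2$. If $A+\Lambda(n,N)\ge Ae^{K/8}$, anchoring after the old attack gives (i). If $\Lambda(t_1,N)\ge\varepsilon AR^q$, where $\varepsilon$ is a small constant chosen below, then Eq. (C4) gives (ii).

Suppose that neither inequality holds, and follow the old attack by clean data. The steps in $(n,t_2]$ fall into three groups.

- Steps with $|e_k|<R/K$ have total length at most $(R/K)\log[1+\Lambda(n,N)/A]\le R/8$, by Eq. (A2).
- Steps with $|e_k|\ge R/8$, together with steps $k\le t_1$ with $|e_k|\ge R/K$, have total length at most $2(R/8)/\sqrt A\le R/8$. This follows from the definition of $t(y)$.
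- Every remaining step has $k>t_1$ and $|e_k|<R/8$. While $u_{k-1}\ge R/2$, such a step requires $|\omega_k|\ge R/4$, and its length is at most $\bar w_kR/(8A)$.

For the third group,

$$E\sum_{t_1<k\le N}\frac{\bar w_kR}{8A}\,\mathbf 1\{|\omega_k|\ge R/4\}\le\varepsilon\,4^qE|\omega|^q\,\frac R8.$$

Choose $\varepsilon$ so that this sum is at most $R/8$ with probability at least $9/10$. On that event, $u$ stays above $R/2$ through step $t_2$, and so $S_{t_2}(u_{t_2}-\delta)\ge AR/4$. Equation (C2) gives $\Lambda(t_2,N)\ge cAR$, and Eq. (C4) gives (iii).

*Step 4: iteration.* Start from a large attainable triple $(N_1,A_1,R_1)$. Apply Eq. (C3) repeatedly, with

$$N_{j+1}=\Big\lfloor N_j\exp\big(a\sqrt{\log N_j\log\log N_j}\big)\Big\rfloor,\qquad K=\sqrt{X_j}\,\log X_j,$$

where $X_j=\log A_j$. Put $r_j=\log R_j$, and let $\Delta$ denote the forward difference in $j$. The three types of round give

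$$\begin{aligned}
\text{(i)}\quad&\Delta X_j=\tfrac18\sqrt{X_j}\log X_j,&&\Delta r_j=0,\\
\text{(ii)}\quad&\Delta X_j=qr_j+\log c,&&\Delta r_j=\tfrac12\log X_j-\log\log X_j+\log c,\\
\text{(iii)}\quad&\Delta X_j=r_j+\log c,&&\Delta r_j=\log X_j+\log c.
\end{aligned} \tag{C5}$$

If the starting triple is large enough, $X_j$ increases to infinity, and rounds of types (ii) and (iii) have $\Delta r_j\ge1$ and $\Delta X_j\ge r_j/2$.

Let $F(x)=\sqrt{x/\log x}$. The increments of $F(\log N_j)$ tend to $a/2$, so $\log N_j\sim\frac12a^2j^2\log j$. Since the weights are at most one, $A_j\le s+N_j$. Hence

$$X_j\le\big(\tfrac12a^2+o(1)\big)j^2\log j. \tag{C6}$$

In particular, $F(X_j)=O(j)$. A round of type (i) increases $F(X_j)$ by at least $c\sqrt{\log X_j}$, which tends to infinity. Such rounds therefore have density zero.

It follows that $r_j\ge j/2$ and $X_j\ge cj^2$ for large $j$. With Eq. (C6), this gives $\log X_j\sim2\log j$, then $r_j=O(j\log j)$ and $\Delta r_j/r_j\to0$. Consequently, as $J\to\infty$,

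$$\sum_{j=2}^J\frac{\Delta r_j}{r_j}\le(1+o(1))\log J,\qquad \sum_{j=2}^J\frac{\Delta X_j}{j^2\log j}\le(a^2+o(1))\log J. \tag{C7}$$

The second bound follows from Eq. (C6) by summation by parts.

Since $q\le2$, Eq. (C5) shows that every round of type (ii) or (iii) satisfies

$$\Big(\frac{\Delta r_j}{r_j}\cdot\frac{\Delta X_j}{j^2\log j}\Big)^{1/2}\ge\frac{\sqrt q-o(1)}j.$$

These rounds have density one, so the sum of the left-hand side up to $J$ is at least $(\sqrt q-o(1))\log J$. By the Cauchy–Schwarz inequality and Eq. (C7), it is at most $(a+o(1))\log J$. Therefore $a\ge\sqrt q$. ∎

**Proof of Theorem 3(b).** Put $\ell_j=\log n_j$. Equation (6) gives $\Delta\ell_j=\log\gamma_j$ and $\Delta\log\gamma_j\sim\log\ell_{j+1}$. Hence $cj^2\le\ell_j\le Cj^2\log\ell_j$, so $\log\ell_j\sim2\log j$. Summing twice, we obtain

$$\log\gamma_j\sim2j\log j,\qquad \ell_j\sim j^2\log j,\qquad \log\gamma_j\sim\sqrt{2\ell_j\log\ell_j}. \tag{C8}$$

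The noise in Eq. (7) is symmetric and unimodal, so the scores are admissible. We have $\int H\le\gamma^3$, and the first two derivatives of the $\mathcal N(0,\sigma^2)$ density are bounded by $\sigma^{-2}$ and $\sigma^{-3}$. Thus, in epoch $j$,

$$w_k(x)=\kappa_k\big(1-x^2/\gamma_j^2\big)_+^2+v_k(x),\qquad 0\le v_k(x)\le k^{-2},\quad|xv_k(x)|\le k^{-2}. \tag{C9}$$

By Eqs. (A1) and (A2), every sequence of observations satisfies

$$\max_{k\le n_{j+1}}|u_k|\le C\gamma_j\log n_{j+1}=o(\gamma_{j+1}). \tag{C10}$$

Given $m$, let $J$ be the least index with $n_J\ge m\log^4m$, and put $N=\lceil\gamma_Jm\log^5m\rceil$. Then $n_J=o(N)$ and $\ell_J\sim\log m$. By Eq. (C8), $\log(N/m)\sim\sqrt{2\log m\log\log m}$.

It therefore suffices to prove that $u_n=o_P(1)$ for $n\ge N$. All limits below are as $m\to\infty$, uniformly in the attack, in $j\ge J$ and in $n\ge N$.

*Step 1: the estimate stays well inside the threshold.* We show that

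$$\max_{n_j\le k\le n_{j+1}}|u_k|=o_P(\gamma_j),\qquad j\ge J. \tag{C11}$$

Write $\gamma=\gamma_j$ and $b=\lceil n_j/\log n_j\rceil$. Then $m=o(b)$, and $|u_{n_j}|=o(\gamma)$ by Eq. (C10).

By Hoeffding's inequality and a union bound, the following holds with probability tending to one: every $b$ consecutive steps of the epoch include at least $3b/4$ with $|\omega_k|\le\gamma/4$. At least $b/2$ of these are clean. While $|u|\le\gamma/4$, each such clean step has $\lambda_k\ge\kappa_k/2$.

The factor $\kappa_k$ grows by at most $e^2$ over $b$ steps. It is at most $e^2/n_j$ during the first $b$ steps, and it equals one from step $2n_j$ on. Hence, up to and including the first step of the epoch at which $|u_k|>\gamma/4$,

$$\frac{\kappa_k}{S_{k-1}}\le Cd_k,\qquad d_k=\frac1{\max(b,\,k-2n_j)}.$$

The sum of $d_k$ over the epoch is at most $C\log n_{j+1}$.

At a clean step, $u_k$ is a convex combination of $u_{k-1}$ and $\omega_k$. If $|\omega_k|\le\sqrt\gamma$, this step cannot increase $\max(|u|,\sqrt\gamma)$. By Eq. (C9), any other step has length at most $C\gamma d_k+k^{-2}/s$.

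The terms $k^{-2}/s$ have a bounded sum. The terms $C\gamma d_k$ sum to at most $C\gamma m/b=o(\gamma)$ over the attacked steps. Over the steps with $|\omega_k|>\sqrt\gamma$, their expected sum is at most $C\sqrt\gamma\log n_{j+1}=o(\gamma)$. With probability tending to one, the level $\gamma/4$ is therefore never reached, and Eq. (C11) follows.

*Step 2: the estimate is consistent.* Let $n\ge N$ lie in epoch $j$. All but $o(n)$ of the first $n$ steps lie in epochs $\max(J,j-1)$ and $j$. For a clean step in one of these epochs, with threshold $\gamma$, Eq. (C9) gives

$$|\lambda_k-\kappa_k|\le\min\{1,\ 2(|\omega_k|+|u_{k-1}|)/\gamma\}+k^{-2}.$$

The variable $\omega_k$ is integrable and independent of $u_{k-1}$. Equation (C11) and dominated convergence thus yield

$$E\sum_{k\le n,\ \text{clean}}|\lambda_k-\kappa_k|\,(1+|\omega_k|)=o(n).$$

At least $(1/2-o(1))n$ of the first $n$ steps have $\kappa_k=1$. Also, the variables $\kappa_k\omega_k\mathbf 1\{k\text{ clean}\}$ are uniformly integrable martingale differences, so they obey the weak law of large numbers. Consequently,

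$$S_n\ge\frac n2-o_P(n),\qquad \sum_{k\le n,\ \text{clean}}\lambda_k\omega_k=o_P(n). \tag{C12}$$

At an attacked step, $|\lambda_k(x_k-\theta)|\le|\tilde\psi_k(e_k)|+|u_{k-1}|\le C\gamma_j\log n$, by Eq. (C10). The total contribution of these steps to $S_nu_n$ is therefore at most $Cm\gamma_j\log n$.

This contribution is $o(n)$. For $j=J$, that follows from $n\ge N$. For $j>J$, it follows from $n/\gamma_j\ge n_{j-1}/\log^2n_j$ and $n_{j-1}\ge m\log^4m$.

Equations (A1) and (C12) now give $S_nu_n=o_P(n)$, and hence $u_n=o_P(1)$. Thus $T(m)\le N$ for all large $m$. ∎
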